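# Learning Random Alternating Timed Automata in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a random alternating timed automaton (ATA) can be reconstructed exactly, from membership queries alone, in time polynomial in its own size. The number of clocks may grow polynomially with the number of locations, and resets are hidden from the learner. The branching may follow any fixed distribution of bounded formulas under which long words are neither almost always accepted nor almost always rejected. We require an alphabet of at least polylogarithmic size and guard constants with logarithmically many bits. The algorithm rests on a feature of timed automata: a guard constant that occurs only once lets the learner change the behavior of a single location.

## 1 Introduction

In *active automata learning*, a learner identifies an unknown language by questioning a teacher. A membership query returns the label of one word. An equivalence query either confirms a hypothesis or returns a word that it misclassifies. With these queries, Angluin's $\mathrm L^*$ [3] finds the minimal deterministic automaton in polynomial time.

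Later work has pursued smaller models and richer languages. $\mathrm{NL}^*$ [10] learns nondeterministic automata, and $\mathrm{AL}^*$ [5] and $\mathrm{AL}^{**}$ [8] learn alternating ones. Other algorithms learn deterministic timed automata [20] or nondeterministic real-time automata [2]. Kinoshita and Waga [16] combined alternation with time. Their algorithm $\mathrm{AL}^*_{\mathrm{RTA}}$ learns *alternating real-time automata (ARTAs)*, which have one clock that is reset at every step.

Their work raises two questions. First, can succinctness make learning cheaper? An ARTA can be doubly exponentially smaller than the minimal deterministic automaton, yet their query bound is exponential in the size of the latter. Second, as they ask, can nondeterministic or alternating branching be learned beyond real-time automata?

Both questions meet obstacles in the worst case. Under cryptographic assumptions, even nondeterministic finite automata cannot be learned in time polynomial in their own size [6]. For ATAs with two clocks, equivalence is undecidable [1, 17], so no program can answer all equivalence queries.

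**Contributions.** We answer both questions positively for random targets. Consider a random ATA with $k$ locations, up to $k^{1/3}$ clocks, between $\log^3k$ and $k$ letters, and guard constants up to $K$, where $K$ is at least a fixed polynomial in $k$. With probability $1-O(1/k)$, our algorithm recovers its locations, formulas, guards, clocks and resets in time polynomial in $k$ and $\log K$ (Theorem 13). The region automaton of such a target can be exponentially large, and the algorithm never builds it.

The idea is to move one delay across one guard constant, which affects a single location. We show that some short prefix carries this change to the initial location, even if every formula in the automaton is a proper conjunction or disjunction. From these changes we construct a membership oracle for every hidden location. We then insert a delay of one time unit to find out which transition last reset a clock.

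In summary:

- We give what is, to our knowledge, the first polynomial-time learning algorithm for random timed automata with nondeterministic or alternating branching and hidden resets.
- Its running time is polynomial in the number of clocks, and it uses no equivalence queries.
- Random ARTAs, and random deterministic and nondeterministic timed automata of the same format, are special cases.

The guarantee is for the average case. It complements the worst-case termination guarantee of [16].

**Organization.** Section 2 fixes notation, and Section 3 defines ATAs and the random model. Section 4 presents the algorithm and the main theorem. Sections 5 and 6 discuss related work and open problems. Appendix A proves all the lemmas.

## 2 Preliminaries

A *timed word* over an alphabet $\Sigma$ is a sequence $(a_1,d_1)\cdots(a_n,d_n)$ of letters with delays $d_j\ge0$. It is *simple* if $a_1,\dots,a_n$ are distinct. The empty word is $\epsilon$.

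A *valuation* of the clocks $1,\dots,m$ is a vector $y\in\mathbb R_{\ge0}^m$. We write $y+d$ for the valuation after a delay $d$, and $y[R]$ for the valuation after the clocks in $R$ are set to zero.

We identify a positive Boolean formula with the monotone function it computes, and we list only the arguments on which it depends. The constants $\bot=0$ and $\top=1$ have no arguments. An argument is *pivotal* under an assignment if flipping it alone changes the result. Each argument is pivotal for some values of the others, which we call *sensitizing values*.

Logarithms are natural. The only external results in our proofs are the standard Chernoff, Hoeffding and Bernstein inequalities for sums of independent bounded variables.

## 3 Alternating timed automata

**Definition 1 (ATA).** An ATA has a set $Q$ of $k$ locations, an alphabet $\Sigma$, $m$ clocks, an initial location $q_0$, an accepting set $F\subseteq Q$, and a *rule* for each $(q,a)\in Q\times\Sigma$. A rule consists of

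- a clock that it tests,
- integer *cuts* $1\le c_1\le\dots\le c_r\le K$, and
- positive formulas $\varphi_0,\dots,\varphi_r$ over *atoms* $(p,R)$, where $p\in Q$ and $R$ is a set of clocks.

The rule *selects* $\varphi_j$ when its clock lies in the guard $[c_j,c_{j+1})$, where $c_0=0$ and $c_{r+1}=\infty$.

A configuration $(q,y)$ accepts $\epsilon$ if $q\in F$. It accepts $(a,d)e$ if the formula that the rule $(q,a)$ selects at $y+d$ is true, where an atom $(p,R)$ is true if $(p,(y+d)[R])$ accepts $e$. A membership query returns $\mathcal L(e)\in\{0,1\}$, which says whether $(q_0,\mathbf 0)$ accepts $e$.

With $m=1$ and every atom resetting the clock, this is an ARTA. Under alternation, testing one clock per rule costs no expressive power. Each comparison in a compound guard can be given its own location, and the connectives can be moved into the preceding formula.

For a cut $c_j$ of the rule $(q,a)$, we call $q$ its *owner*, $a$ its *letter*, and $\varphi_{j-1}$ and $\varphi_j$ its *lower* and *upper* formulas. Its *clock* is the one that the rule tests.

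**Example 2.** Suppose that, for small delays, $q_0$ reads $b$ with the formula $(p,\{1\})\wedge(q,\emptyset)$. On $a$, location $p$ accepts if clock 2 is at least 7, and $q$ accepts if clock 1 is below 20.

The word $(b,0)(a,d)$ becomes accepted when $d$ reaches 7. If no other rule uses the constant 7, this change has only one possible cause. For $(b,1)(a,d)$ the change occurs at $d=6$. This shows that the clock compared with 7 was not reset on the way to $p$.

The *unfolding* of a configuration on a word is the tree of its recursive evaluation. The children of a node are the atoms of its selected formula. A downward path is *live* if every node after the first is pivotal for its parent.

**Lemma 3 (propagation).** *Suppose two unfoldings select the same formulas above depth $n$, and all values that differ at depth $n$ change in the same direction. Then the root can change only in that direction. It does change if, in the first unfolding, a live path leads from the root to a changed node at depth $n$.*

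We now define the random model. Fix integers $r,w\ge1$, probabilities $\rho,\pi_0\in(0,1)$, and a distribution $D$ on monotone functions with at most $w$ arguments.

**Definition 4 (random ATA).** Each location is accepting independently with probability $\pi_0$. The rules are drawn independently, as follows.

1. The tested clock is uniform.
2. The $r$ cuts are drawn independently and uniformly from $\{1,\dots,K\}$ and sorted.
3. The $r+1$ functions are drawn independently from $D$.
4. The locations of their atoms are uniform, subject to being distinct within the rule.
5. Each atom resets each clock independently with probability $\rho$.

Let $g(\pi)$ be the probability that a function drawn from $D$ is true on independent inputs that are each true with probability $\pi$. Put $\pi_{n+1}=g(\pi_n)$. For large $k$, this approximates the probability that a simple word of length $n+1$ is accepted.

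We call the model *nondegenerate* if $D$ gives positive probability to a nonconstant function and there is an $\eta>0$ with
$$2\eta\le\pi_n\le1-2\eta\qquad\text{for all }n.$$
Examples are:

- the uniform distribution on all monotone functions with at most $w$ arguments;
- a fair choice between binary conjunction and binary disjunction, where $g(\pi)=\pi$;
- the identity function alone, which gives deterministic timed automata;
- disjunctions of mean arity above one with $D(\bot)>0$, which give nondeterministic timed automata.

A cut is *void* if its lower and upper formulas are the same constant, and *effective* otherwise. Void cuts have no effect on the language. The two formulas at an effective cut differ even when resets are ignored, because they share no location.

## 4 Active learning algorithm for random ATAs

Throughout, the model is nondegenerate, $k$ is sufficiently large, and
$$\log^3k\le|\Sigma|\le k,\qquad 1\le m\le k^{1/3},\qquad K\ge S^4,\quad\text{where }S=rk|\Sigma|. \tag{1}$$
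The learner knows $k,\Sigma,K,r$ and $w$. It does not need $m,D,\rho$ or $\pi_0$.

> **Algorithm 1.** Reconstruction of an ATA from membership queries.
>
> 1. Find the effective cuts (Section 4.2).
> 2. Group them by owner, which names the locations (Section 4.3).
> 3. Build membership oracles for the locations, and recover $q_0$, $F$ and the formulas without their resets (Section 4.4).
> 4. Group the cuts by clock, which names the clocks (Section 4.5).
> 5. Recover the reset set of every atom (Section 4.6).

### 4.1 Columns and kits

Let $\Lambda=\lfloor K/S^3\rfloor$, so $\Lambda\ge S$.

**Lemma 5 (general position).** *With probability $1-O(1/S)$, the following hold.*

- **(G1)** *All $S$ cuts exceed $\Lambda$, and any two differ by more than $\Lambda$.*
- **(G2)** *For any cuts $c,c'$, neither $c+c'-1$ nor $c+c'$ is a cut.*

From now on we fix cuts with these properties. Probabilities refer to the remaining choices, which are independent of the cuts. An event holds *with overwhelming probability (w.o.p.)* if it fails with probability $k^{-\omega(1)}$, uniformly in the objects named in the statement. Polynomially many such events hold simultaneously w.o.p.

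The *column* of a word $e$ is the vector $v(e)\in\{0,1\}^Q$ whose entry $q$ says whether $(q,\mathbf 0)$ accepts $e$. A membership query reveals only the entry $q_0$. A column is *balanced* if each value occurs in it at least $\eta k$ times.

A word is *forgetful* if it is empty or its first delay is $K$. Whether $(q,y)$ accepts a forgetful word does not depend on $y$.

Put
$$N=\big\lceil\log k\,(\log\log k)^{1/3}\big\rceil,\qquad T=\Big\lceil\frac{\log k}{\log\log k}\Big\rceil+1,\qquad t=\Big\lceil\frac{\log k}{3\log\log k}\Big\rceil+1 .$$
A *kit* consists of the following pairwise disjoint sets of letters:

- *amplifier layers* $A_1,\dots,A_T$, of $N$ letters each;
- $N$ *observer letters*, $N$ *test letters*, and a set $H$ of $N$ *head letters*;
- $N$ *search sets*, each consisting of $t$ layers of $N$ letters and two further letters.

A kit has $O(N^2T)=o(\log^3k)$ letters. The learner fixes three disjoint kits. To examine the rules of one or two given letters, it uses a kit that contains neither.

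For a given kit, a *test* is a word $\tau=(b,K)$ with $b$ a test letter. We also let
$$U=\{(b_T,0)\cdots(b_1,0): b_j\in A_j\},\qquad |U|=N^T=k^{1+o(1)}.$$

**Lemma 6 (columns).** *Each of the following holds w.o.p.*

1. *$\big||F|/k-\pi_0\big|\le k^{-1/4}$, and a given simple word of length at most $2T$ has a balanced column.*
2. *Every assignment to at most $2w$ locations occurs in the column of some test.*
3. *For any two tests and any $\sigma\in\{0,1\}$, both columns equal $\sigma$ at $\Omega(k)$ locations.*

### 4.2 Measuring jumps

The next lemma provides prefixes that make a change at one location visible.

**Lemma 7 (amplification).** *Let $e$ be a simple word of length at most $T$ without amplifier letters. Let $x$ be a location, $i$ a clock, and $\psi$ a monotone function of at most $w$ locations with a distinguished argument $p$. W.o.p. there is $u\in U$ such that*

1. *$p$ is pivotal in $\psi$ under $v(ue)$, and*
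2. *the unfolding of $(p,\mathbf 0)$ on $ue$ has a live path from the root that does not reset $i$ and ends at depth $T$ in location $x$.*

For a cut $c$ with owner $q$ and letter $b$, define its *jump* on $e$ by
$$J_c(e)=v\big((b,c)e\big)_q-v\big((b,c-1)e\big)_q .$$
The learner can measure a jump without knowing the owner.

**Lemma 8 (jumps).** *Let $e$ be forgetful, or of the form $(a,d)\tau$ with $\tau$ a test and $d\in\{c'-1,c'\}$ for a cut $c'$. Suppose $(b,c)e$ is simple, has length at most $T$, and has no amplifier letters. Then each difference*
$$\mathcal L\big(u(b,c)e\big)-\mathcal L\big(u(b,c-1)e\big),\qquad u\in U,$$
*is $0$ or $J_c(e)$, and w.o.p. one of them equals $J_c(e)$.*

To find the cuts of a letter $a$, the learner queries $u(a,d)\tau$ for all $u\in U$, all tests $\tau$, and $d=0,\Lambda,\dots,\lceil K/\Lambda\rceil\Lambda$. By (G1), at most one cut separates consecutive grid points. Whenever their answers differ, binary search finds that cut.

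Every effective cut has a nonzero jump on some test by Lemma 6(2), so Lemma 8 shows that it is found. A void cut never changes an answer.

### 4.3 Identifying the locations

Fix a kit. An *observer* is an effective cut whose letter is an observer letter. A *probe* is a pair $(c',\tau)$, where $c'$ is a cut whose letter $a$ lies outside the kit, $\tau$ is a test, and $J_{c'}(\tau)\ne0$. The owner of the probe is the owner of $c'$.

The *response* of an observer $c$ to this probe is
$$J_c\big((a,c')\tau\big)-J_c\big((a,c'-1)\tau\big).$$
Lemma 8 lets the learner compute it. Let $P_x$ be the set of observers whose upper formula contains an atom $(x,R)$ with $R\neq\emptyset$.

**Lemma 9 (owners).** *W.o.p. every location owns an effective cut, and the following hold.*

1. *Two probes have the same owner if and only if at least $\sqrt N$ observers have a nonzero response to both.*
2. *An observer lies in $P_x$ if and only if its response to some probe $(c',\tau)$ owned by $x$ equals $J_{c'}(\tau)$.*

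The learner compares each pair of effective cuts in a kit that avoids both letters. The resulting classes are in bijection with $Q$ and serve as names for the locations. It then computes the sets $P_x$ in each kit.

### 4.4 Reading columns

For a forgetful word $e$, let $\mathrm{score}_e(x)=\sum_{c\in P_x}J_c(e)$.

**Lemma 10 (reading).** *Let $e$ be a simple forgetful word of length less than $T$, without amplifier or observer letters. W.o.p., for every $x$, we have $v(e)_x=1$ if and only if $\mathrm{score}_e(x)$ exceeds the average of the largest and the smallest score.*

The learner can therefore read entire columns. It obtains $F$ from $v(\epsilon)$. By Lemma 6(2), $q_0$ is the only location $q$ with $v(\tau)_q=\mathcal L(\tau)$ for all tests $\tau$.

The entry $v((a,K)\tau)_q$ is the value on $v(\tau)$ of the last formula of the rule $(q,a)$. Subtracting the jumps at the cuts of this rule, in decreasing order, gives the values of its other formulas. By Lemma 6(2), these values determine each formula as a function of at most $w$ locations. The learner finds it by trying all $O(k^w)$ candidates.

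At this point the learner knows the *skeleton*: the automaton without its void cuts, tested clocks and reset sets.

### 4.5 Identifying the clocks

For a clock $i$, let $H_i$ be the set of head letters $b$ such that some atom in the formula $\varphi_0$ of the rule $(q_0,b)$ does not reset $i$.

**Lemma 11 (clocks).** *W.o.p. the sets $H_1,\dots,H_m$ are distinct, every clock is the clock of an effective cut, and the following holds. If $c$ is an effective cut with clock $i$ and with letter $a$ outside the kit, then $b\in H_i$ if and only if*
$$\mathcal L\big((b,1)\,u\,(a,c-2)\,\tau\big)\ne\mathcal L\big((b,1)\,u\,(a,c-1)\,\tau\big)$$
*for some $u\in U$ and some test $\tau$.*

The learner can thus decide whether two effective cuts have the same clock. The classes serve as names for the clocks. A rule without effective cuts is constant, so its clock is irrelevant.

### 4.6 Recovering the resets

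Let $\alpha$ be an atom of the rule $(q,a)$. Let $d$ be the left endpoint of its guard, or $1$ if that endpoint is $0$. Use a kit that avoids $a$.

A *trial* consists of a location $p$, a head letter $b$, a search set with further letters $a',a''$, one letter $b_j$ from each of its layers, and an effective cut $c'$ with letter $a'$. It defines the words
$$e(z)=(b,K)\,(a,d)\,(b_1,1)\,(b_2,0)\cdots(b_t,0)\,(a',z)\,(a'',K).$$

Consider the skeleton paths that start at $p$, take an atom of the last formula for $b$, and then take arbitrary atoms of the rules for $a,b_1,\dots,b_t$. The trial is *conclusive* if

- every such path that ends at the owner of $c'$ has $\alpha$ as its second atom, and
- $v(e(c'-2))_p\ne v(e(c'-1))_p$.

The learner checks the first condition in the skeleton and the second with Lemma 10.

**Lemma 12 (resets).** *If a trial is conclusive, then $\alpha$ resets the clock of $c'$. W.o.p. every clock that $\alpha$ resets arises from a conclusive trial.*

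### 4.7 Correctness and complexity

**Theorem 13.** *Fix a nondegenerate model and assume (1). Algorithm 1 is deterministic, asks only membership queries, and runs in time polynomial in $k$ and $\log K$. With probability $1-O(1/k)$ over the target, it returns an ATA for exactly the target language. This ATA is the target itself, up to the names of locations and clocks, the void cuts, and the clocks of constant rules.*

*Proof.* General position fails with probability $O(1/S)=O(1/k)$. Fix cuts in general position.

Consider all experiments of Sections 4.2–4.6, for all choices of kits, letters and cuts, including void cuts. Since $|U|$, $N^t$ and $S$ are polynomial in $k$, this family has polynomial size. It depends only on the fixed cuts. Hence w.o.p. Lemmas 6–12 hold for all its members simultaneously, and the learner's adaptive choices within the family do not matter.

On this event, steps 1–3 recover the skeleton, step 4 the tested clocks, and step 5 the reset sets.

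The grid has $O(S^3)$ points, and each binary search takes $O(\log K)$ queries. All other loops range over polynomially many objects. Every query has $O(T)$ letters and integer delays of $O(\log K)$ bits. On exceptional targets, the learner stops when this polynomial time bound is reached. ∎

**Corollary 14.** *Theorem 13 also holds for random ARTAs, that is, for $m=1$ and $\rho=1$.*

*Proof.* Only steps 1–3 are needed. They use Lemma 7 without the requirement that $i$ is not reset, and their proofs then need only $\rho>0$. ∎

## 5 Related work

**Learning nondeterministic or alternating automata.** The query bounds in [5, 8, 10] are stated in terms of deterministic automata for the language or its reverse. For real-time automata, the bounds in [2, 16] likewise depend on the minimal deterministic automaton. These algorithms handle every target, but they need equivalence queries, and their bounds do not shrink with the alternating automaton. The closest work is [16], which searches for a monotone basis among observed residuals. We decode the languages of the actual locations, which need not be residuals.

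**Learning timed languages.** Deterministic timed automata can be learned with one clock [14] and with several [20]. The bound in [20] is at least exponential in the number of clocks. ATAs were introduced by Lasota and Walukiewicz [17] and by Ouaknine and Worrell [18].

**Learning random automata.** The study of typical deterministic automata goes back to Trakhtenbrot and Barzdin [19]. Freund et al. [15] learn randomly labeled automata from random walks, and Cheng [12] learns random deterministic automata from labeled random words. In those settings a word has a single run and there are no clocks.

**Sources of the techniques.** Live paths are related to the test paths of Angluin, Aspnes, Chen and Wu [4], whose learner is allowed to inject values into a circuit. Probing a threshold that belongs to one hidden unit is the basis of neural network extraction [11]. Lemmas 9 and 10 use correlation counts of the kind applied to random sparse networks [7] and to Goldreich's function [9]. Tracking a small change through fresh random layers follows Derrida and Pomeau [13].

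## 6 Conclusions and future directions

Random ATAs with polynomially many clocks can be reconstructed in time polynomial in their own size. Distinct guard constants expose enough of the automaton that neither determinization nor an equivalence oracle is needed.

The result is asymptotic, and we have not implemented the algorithm. It does not cover the benchmarks of [16], whose alphabets and constants are small. It remains open to handle a constant number of transitions per location, frequently repeated constants, or random guards that test several clocks at once. Splitting such guards preserves the language but not our distribution.

## A Omitted proofs

Let $W=w(r+1)$, which bounds the number of atoms in a rule. The symbol $\beta$ denotes a positive constant that depends only on the fixed model and may change between occurrences. Note that $e^{-\beta N}=k^{-\omega(1)}$, and that $\beta N\ge\log k$ for large $k$.

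We repeatedly use the following consequence of Definition 4, obtained by drawing the arguments of a formula one at a time.

**(★)** Prescribe a set of $\Omega(k)$ locations for each argument of a random formula. The set may depend on the function and on the preceding arguments. With probability at least $\beta$, the formula is nonconstant and all its arguments lie in their sets. If the first set is replaced by an arbitrary set $Y$, the probability is at least $\beta|Y|/k$. Prescribing a bounded number of reset decisions costs a further constant factor.

In particular, a random formula takes each value on a balanced column with probability at least $\beta$. Which guard a rule selects at a given valuation is independent of its formulas, so (★) also applies to the selected formula.

### A.1 Proof of Lemma 3

Suppose the values at depth $n$ only increase; the other case is dual. By monotonicity, no value above depth $n$ decreases.

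A node has the same value as its pivotal child. So all nodes on the given live path have value 0 in the first unfolding. If a pivotal child becomes 1 and no sibling decreases, then the parent becomes 1. Induction up the path proves the claim. ∎

### A.2 Proof of Lemma 5

A union bound shows that (G1) fails with probability $O(S^2\Lambda/K)=O(1/S)$.

Under (G1), a cut equal to $c+c'-1$ or $c+c'$ is a different draw from both $c$ and $c'$. Each such triple of draws violates (G2) with probability at most $2/K$. The total is at most $2S^3/K\le2/S$. ∎

### A.3 Proof of Lemma 6

**Part 1.** Fix the word. At any position, at most $(2T+1)^m$ valuations can occur, since a valuation is determined by the last reset of each clock. We claim that for the suffix of length $n$ and every valuation $y$ that can occur before it, the fraction of locations $q$ such that $(q,y)$ accepts the suffix is within
$$\varepsilon_n=(w+2)^nk^{-1/4}$$
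of $\pi_n$. For $n=0$ this is the bound on $|F|$, which follows from Hoeffding's inequality.

For the inductive step, condition on $F$ and on the rules for the last $n$ letters. The word is simple, so the rules for the preceding letter are fresh, and the $k$ acceptance values are independent.

A random atom is true with probability within $\varepsilon_n$ of $\pi_n$, as we see by averaging the hypothesis over its reset set. Drawing distinct locations instead of independent ones changes probabilities by $O(1/k)$. Since $g$ is $w$-Lipschitz, each acceptance value has mean within $w\varepsilon_n+O(1/k)$ of $\pi_{n+1}$.

By Hoeffding's inequality, their average deviates from its mean by more than $k^{-1/4}$ with probability at most $2e^{-2\sqrt k}$. Because $m\le k^{1/3}$, this allows a union bound over all positions and valuations. Finally, $\varepsilon_{2T}=k^{-1/4+o(1)}<\eta$.

**Parts 2 and 3.** Given $F$, all entries of all test columns are independent, and each takes each value with probability at least $\beta$. A given assignment is missed by all $N$ tests with probability at most $e^{-\beta N}$, and there are polynomially many assignments. Part 3 follows from the Chernoff bound. ∎

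### A.4 Proof of Lemma 7

Let $G_j$ be the set of locations $q$ with the following property. For some word $u_q=(b_j,0)\cdots(b_1,0)$ with $b_l\in A_l$, the unfolding of $(q,\mathbf 0)$ on $u_qe$ has a live path from the root that does not reset $i$ and ends at depth $j$ in $x$. Thus $G_0=\{x\}$. All valuations remain zero while $u_q$ is read.

Condition on $F$ and on the rules for $e$ and for $A_1,\dots,A_j$. Fix a witness $u_q$ for each $q\in G_j$. By Lemma 6(1), we may assume that all columns $v(u_qe)$ are balanced.

A location $q'$ belongs to $G_{j+1}$ if, for some $b\in A_{j+1}$, the formula $\varphi_0$ of $(q',b)$ satisfies two conditions:

- its first atom is $(q,R)$ with $q\in G_j$ and $i\notin R$;
- its other arguments have sensitizing values in $v(u_qe)$.

By (★), each rule satisfies them with probability at least $\beta|G_j|/k$. The rules are independent, so the $k$ locations succeed independently, each with probability at least $1-\exp(-\beta N|G_j|/k)$.

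Using $1-e^{-z}\ge\min(z,1)/2$ and the Chernoff bound, we obtain w.o.p.
$$|G_{j+1}|\ge\min\big(|G_j|\log k,\;k/4\big).$$
Hence $|G_{T-1}|\ge k/4$.

For each $b\in A_T$, the rule $(p,b)$ now satisfies the two conditions with probability at least $\beta$, for some $q\in G_{T-1}$. The other arguments of $\psi$ have independent rules for $b$. With probability at least $\beta$, their formulas $\varphi_0$ take values on $v(u_qe)$ that sensitize $p$ in $\psi$. Then $u=(b,0)u_q$ has both required properties. All $N$ letters fail with probability at most $e^{-\beta N}$. ∎

### A.5 Proof of Lemma 8

We first show that $v((b,c-1)e)$ and $v((b,c)e)$ agree outside the owner $q$ of $c$. Every other location selects the same formula for both delays. If $e$ is forgetful, the atoms of this formula have the same values in both cases.

If $e=(a,d)\tau$, then each clock at the letter $a$ either equals $d$ in both cases or lies in $[c+c'-2,\,c+c']$ in both cases. By (G2), the same guards are selected. Since $\tau$ is forgetful, the atoms again have the same values.

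For $u\in U$, the two unfoldings therefore differ at depth $T$ only in nodes with location $q$, each of which changes by $J_c(e)$. Lemma 3 gives the first claim. For the second, apply Lemma 7 to the word $(b,c-1)e$ with $x=q$ and $\psi=q_0$, and use Lemma 3 again. ∎

### A.6 Proof of Lemma 9

Each rule has an effective cut with probability at least $\beta$. As $|\Sigma|\ge N$, w.o.p. every location owns one.

Consider an observer $c$ and a probe $(c',\tau)$ with owner $x$ and letter $a$. Increase the delay of $a$ from $c'-1$ to $c'$. By (G1) and (G2), an atom in the lower or upper formula of $c$ changes its value exactly when its location is $x$ and it resets the clock of $c'$. It then changes by $J_{c'}(\tau)$.

The location $x$ occurs at most once in the observer's rule. So a nonzero response equals $J_{c'}(\tau)$ if this atom is in the upper formula, and $-J_{c'}(\tau)$ if it is in the lower one. This proves the "if" direction of part 2.

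**Part 1, different owners.** An observer that responds to both probes belongs to a rule containing both owners. There are $kN$ independent rules for observer letters, and each contains two given locations with probability $O(k^{-2})$.

To have $\sqrt N$ such observers, at least $\sqrt N/r$ rules must contain both. This has probability at most $O(N/k)^{\sqrt N/r}=k^{-\omega(1)}$.

**Part 1, the same owner.** Let the probes $(c',\tau')$ and $(c'',\tau'')$ have letters $a',a''$ and owner $x$. Let $Y_\sigma$ be the set of locations at which both $v((a',c')\tau')$ and $v((a'',c'')\tau'')$ equal $\sigma$.

A location lies in $Y_\sigma$ if its two selected formulas, which may coincide, are nonconstant and use only locations where both test columns equal $\sigma$. Given the test columns, these events are independent across locations. By Lemma 6(3), each has probability at least $\beta$. Hence w.o.p. $|Y_0|,|Y_1|\ge\beta k$.

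Now condition on everything except the rules for observer letters. By (★), with probability at least $\beta/k$, the formula $\varphi_1$ of such a rule has these properties:

- its first atom has location $x$;
- its other locations lie in $Y_0$ or $Y_1$ according to sensitizing values for that atom;
- each atom resets the clocks that its location tests on $a'$ and on $a''$.

The first cut of the rule then responds to both probes. By the Chernoff bound, w.o.p. at least $\beta N>\sqrt N$ rules have these properties.

**Part 2, "only if".** W.o.p. every nonempty reset set has at least $m/N$ elements. This is trivial for $m\le N$, and follows from the Chernoff bound for $m>N$.

Condition on $F$ and on the rules for the letters of the kit. Fix a test $\tau$ and an observer $c\in P_x$, whose upper formula $\varphi$ contains $(x,R)$. For a letter $a$ outside the kit, let $c'$ be the first cut of the rule $(x,a)$. With probability at least $\beta/N$, all of the following hold:

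- the rule $(x,a)$ tests a clock in $R$;
- its formulas $\varphi_0,\varphi_1$ have the values $0,1$ on $v(\tau)$;
- the other atoms of $\varphi$ take sensitizing values on $(a,c')\tau$.

For the last condition, note that each of these values is that of a formula from a different fresh rule, evaluated on the balanced column $v(\tau)$.

When the three conditions hold, both $J_{c'}(\tau)$ and the response of $c$ equal 1. At least $N^2$ letters lie outside the kit, and they give independent attempts. All fail with probability at most $e^{-\beta N}$. ∎

### A.7 Proof of Lemma 10

Condition on $v=v(e)$. It is independent of the rules for observer letters, and it is balanced w.o.p. Since $e$ is forgetful, $J_c(e)$ is the value on $v$ of the upper formula of $c$ minus that of its lower formula.

Each of the $kN$ rules for observer letters contributes at most one term to $\mathrm{score}_e(x)$. These contributions are independent, lie in $[-1,1]$, and are nonzero with probability at most $W/k$. By symmetry, the expected score depends on $x$ only through $v_x$. Call it $\mu_{v_x}$.

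To compare $\mu_1$ and $\mu_0$, take $x,x'$ with $v_x=1$ and $v_{x'}=0$. Exchanging $x$ and $x'$ in the atoms of a rule preserves its distribution. Subtract the contribution of the exchanged rule to $\mathrm{score}_e(x')$ from the contribution of the original rule to $\mathrm{score}_e(x)$.

The rule contains both locations with probability $O(k^{-2})$. Otherwise the difference is nonnegative, by monotonicity. It equals 1 if $x$ is a pivotal argument of $\varphi_1$ with a nonempty reset set, which has probability at least $\beta/k$ by (★). Summing over the rules gives
$$\mu_1-\mu_0\ge\beta N.$$

Each score has variance at most $WN$. By Bernstein's inequality, w.o.p. every score is within $(\mu_1-\mu_0)/5$ of its mean. Both values occur in $v$, so the average of the two extreme scores is within $(\mu_1-\mu_0)/5$ of $(\mu_0+\mu_1)/2$. It therefore separates the two groups. ∎

### A.8 Proof of Lemma 11

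Let $i\ne i'$. For each head letter $b$, with probability at least $\beta$ the formula $\varphi_0$ of $(q_0,b)$ is nonconstant and all its atoms reset $i'$ but not $i$. So w.o.p. $H_i\ne H_{i'}$.

Each of the $k|\Sigma|$ rules has an effective cut with clock $i$ with probability at least $\beta/m$. Hence w.o.p. one of them does.

Now let $x$ own $c$, and consider the two words in the statement. Before the letter $a$, every clock equals 0 or 1, so every rule selects $\varphi_0$. At $a$, the clocks in the first word equal $c-2$ or $c-1$, and by (G1) these values select the same guards. So the values in the first unfolding are the same as if all clocks had been zero before $a$.

In the second word, a guard changes exactly at the nodes with location $x$ in which clock $i$ has never been reset. Each of these nodes changes by $J_c(\tau)$. If the two answers differ, such a node exists. The first atom on the path to it does not reset $i$, so $b\in H_i$.

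Conversely, suppose $b\in H_i$. By Lemma 6(2), choose $\tau$ with $J_c(\tau)\neq0$. Apply Lemma 7 to the word $(a,c-2)\tau$, taking for $\psi$ the formula $\varphi_0$ of $(q_0,b)$ and distinguishing an atom that does not reset $i$. There are only polynomially many choices of $\tau$, $i$ and $\psi$, so the lemma holds for all of them at once.

We obtain a live path from the root to a node with location $x$, along which $i$ is never reset. By Lemma 3, the two answers differ. ∎

### A.9 Proof of Lemma 12

**Soundness.** When $a'$ is read in $e(z)$, the value of a clock depends on its last reset:

| Last reset | Value | Value for $z=c'-1$ |
|---|---|---|
| at one of $b_1,\dots,b_t$ | $z$ | $c'-1$ |
| at $a$ | $z+1$ | $c'$ |
| at $b$ | $z+1+d$ | $c'+d$ |
| never | above $K$ | above $K$ |

When $z$ increases from $c'-2$ to $c'-1$, a rule changes its guard only if the new clock value is one of its cuts. Since $d$ is 1 or a cut, (G1) and (G2) show that $c'$ is the only cut in the last column.

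The rest of the word is forgetful. So a node that reads $a'$ changes its value only if its location owns $c'$ and the clock of $c'$ was last reset at $a$. In a conclusive trial such a node exists, and the path to it uses $\alpha$ at $a$. Hence $\alpha$ resets that clock.

**Completeness.** Fix a clock $i$ that $\alpha$ resets. We find a suitable way to enter $q$, and then a continuation that tests $i$.

*Step 1: entering $q$.* W.o.p. at least $\beta k$ locations have only nonconstant formulas in their rule for $a$, and every location occurs in at most $N$ rules for $a$. Condition on these rules and on $F$.

By (★), for each location $p$ and head letter $b$, with probability at least $\beta/k$ the last formula of $(p,b)$ has these properties:

- its first atom has location $q$ and resets the clock that $(q,a)$ tests;
- its other locations have only nonconstant formulas for $a$;
- the rules for $a$ of all its locations use pairwise disjoint sets of locations.

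The last requirement excludes only $O(N)$ choices for each argument. There are $kN$ independent rules $(p,b)$, so w.o.p. one has these properties. Fix it.

On $(b,K)(a,d)$, the unfolding from $p$ reaches $\alpha$ through $q$. The other formulas selected for $a$ are nonconstant. Thus some assignment to the other nodes at depth two makes the path to $\alpha$ live.

Let $Z$ be the set of all locations in the rules for $a$ just considered. It has at most $wW$ elements, each from a unique atom.

*Step 2: an ideal forest.* Fix one search set. Starting from $Z$ at level 0, expand all atoms of all guards, for all letters of its successive layers and then for $a'$ and $a''$. This gives a forest with
$$O\big((WN)^{t+2}\big)=k^{1/3+o(1)}$$
nodes.

In the *ideal* version of this forest, each node keeps the cuts of its location but draws the rest of its rules afresh, and the locations of all atoms are independent and uniform. Disjoint subtrees are then independent. Whatever its location and valuation, a node accepts a given remaining word of length $n\ge1$ with probability $g^n(|F|/k)$. By Lemma 6(1) and the Lipschitz bound on $g$, this lies in $[\eta,1-\eta]$.

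Call a node at level $j\le t$, with a given valuation, *good* if there are $b_{j+1},\dots,b_t$ and $c'$ with the following property. Its unfolding on the corresponding suffix of $e(c'-2)$ has a live path that does not reset $i$ and ends in a node at level $t$ whose rule for $a'$

- tests $i$,
- has $c'$ as its first cut, and
- has formulas $\varphi_0,\varphi_1$ with different values on $(a'',K)$.

Let $\gamma_j$ be the infimum, over locations and valuations, of the probability that a node at level $j$ is good. Then $\gamma_t\ge\eta^2/m$.

For $j<t$, consider one letter of the next layer. With probability at least $\beta\gamma_{j+1}$, the selected formula is nonconstant, and its first atom does not reset $i$ and leads to a good node. Fix a witnessing suffix using only that node's subtree. The other subtrees are independent of it, so they take sensitizing values on this suffix with probability at least $\eta^w$.

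The $N$ letters of the layer are independent. Therefore
$$\gamma_j\ge1-(1-\beta\gamma_{j+1})^N\ge\min\big(\tfrac12,\;\gamma_{j+1}\log k\big).$$
Since $(\log k)^t\ge m\log k$, we get $\gamma_0\ge1/2$.

So the node of $\alpha$ is good with probability at least $1/2$. Given a witnessing suffix, the other nodes at level 0 take the values required in Step 1 with probability at least $\eta^{w^2}$. We call the forest *successful* if both events occur. This has probability at least $\beta$.

*Step 3: the actual forest.* In the ideal forest, two nodes share a location with probability at most $k^{2/3+o(1)}/k=o(1)$.

A forest in which all locations are distinct uses each rule at most once. It is therefore at least as likely in the actual model as in the ideal one, since sampling without replacement only increases the probability of a given list of distinct locations. Hence, with probability at least $\beta$, the actual forest is successful and has distinct locations.

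In that case $c'$ is effective, and exactly one of the relevant skeleton paths reaches its owner. This path is live and uses $\alpha$. Along it, $i$ is reset by $\alpha$ and never afterwards.

When $z$ increases from $c'-2$ to $c'-1$, clock $i$ at the end of the path increases from $c'-1$ to $c'$. That node changes its value, and no other node at its depth does. By Lemma 3, the root changes, so the trial is conclusive.

Given the conditioning in Step 1, the $N$ search sets are independent. All of them fail with probability at most $e^{-\beta N}$. A union bound over $\alpha$ and $i$ completes the proof. ∎
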